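\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\medskip\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}
\def\M{{\cal M}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\eps{\varepsilon}

\begin{document}

\title{\Large\sc Horizon-Free Self-Optimizing Bayes Policies\\ in General Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter (2002) proved that Bayes-optimal policies are self-optimizing in every countable class of environments where this is possible. For the average value, his theorem needs a different policy for each lifespan $m$. For a single policy it controls only the discounted future value, which ignores irreversible mistakes. We obtain both conclusions for one deterministic Bayes policy and all lifespans at once. The policy weights the reward of cycle $k$ by the non-summable discount $1/k$. The only hypothesis is that some policy has prior-averaged regret $\bar R_m$ with $\sum_m\bar R_m/m^2<\infty$. The environments may contain traps. The class may be uncountable, and the result then holds for almost every environment. We give matching converses. Some discount turns the existence of a policy with regret $\Delta(m)$ into regret $o(g(m))$ for its Bayes policy if and only if $\sum_m\Delta(m)/g(m)^2<\infty$. We determine exactly which discounts can replace $1/k$, and all of them are of order $1/k$. Without a quantitative hypothesis, no Borel rule finds a single self-optimizing policy whenever one exists.
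\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Bayesian reinforcement learning:}
An agent acts in an unknown environment $\mu$ from a known class $\M$. Its regret at lifespan $m$ is the expected reward it loses in the first $m$ cycles, compared with an agent that knows $\mu$ and $m$. It is {\em self-optimizing} if its regret is $o(m)$. A Bayesian agent averages the members of $\M$ into a mixture $\xi$ and acts optimally for $\xi$. Hutter \cite{Hut02} showed that, for countable $\M$, this agent is self-optimizing whenever any agent is.

\paragraph{The horizon problem:}
There are two versions of his theorem. The first \cite[Thm.~4]{Hut02} concerns the sequence of policies $p^\xi_m$ that are Bayes-optimal for lifespan $m$. It says nothing about any one policy as time passes, a weakness which Hutter points out. The second \cite[Thm.~7]{Hut02} concerns a single policy, which is Bayes-optimal for a summable discount. Its hypothesis must hold along the actions of the Bayes policy, so in practice it is checked after all action histories. Its conclusion is that the agent eventually does as well as possible from the situation it has reached. An agent that has destroyed all its future rewards satisfies this. Neither version answers the following question. If one policy has sublinear regret throughout $\M$, does one Bayes policy have sublinear regret too?

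\paragraph{Later work:}
Without a hypothesis on $\M$, discounted Bayes policies may stop exploring \cite{Ors13,LH15}. No deterministic policy attains the optimal future value in the limit in all computable environments \cite{LH11}. Randomized policies can do so in every countable class. Thompson sampling converges in mean \cite{LLOH16}, and the agent Inq converges almost surely if the effective horizon is bounded \cite{CCH19}. These guarantees again ignore traps. Sublinear regret of a single policy has been obtained when mistakes can be repaired: for Thompson sampling in recoverable environments \cite{LLOH16}, and for a purpose-built policy in countable classes of value-stable environments \cite{RH08}. For exact Bayes policies, Fudenberg and He \cite{FH26} recently proved convergence uniformly in the parameter in a generalization of bandits. There the policy changes as the discount factor tends to one. We know of no earlier answer to the question above for general classes.

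\paragraph{Main new results:}
We treat the lifespan as a second unknown and give it an improper prior proportional to $1/(m+1)$. Maximizing the average reward then amounts to discounting cycle $k$ by $1/k$. We call the result a {\em harmonic Bayes policy}. Suppose that some policy has prior-averaged regret $\bar R_m$ with
\begin{equation}\label{dini}
 \sum_m \bar R_m/m^2<\infty .
\end{equation}
Regret $O(m/\log^2m)$ is enough. Then every harmonic Bayes policy is self-optimizing (Theorem~\ref{thMain}). Its future value also converges to the optimum with probability one, simultaneously for all discounts $k^{-s}$ with $s>1$ (Theorem~\ref{thFuture}). Thus we need neither a lifespan chosen in advance, nor a hypothesis about other action histories, nor recoverability. Countability is dropped as well, with conclusions that hold for almost every environment under the prior.

Condition (\ref{dini}) asks more than the hypothesis of \cite[Thm.~4]{Hut02}, namely one policy and a rate. The first is plainly necessary. We show that the rate is the exact threshold for discounted Bayes policies, and we find the threshold for every stronger regret bound too (Theorem~\ref{thRates}). We characterize the discounts that can replace $1/k$ (Theorem~\ref{thDisc}). Both Bayes policies of \cite{Hut02} can fail under (\ref{dini}), even when bounded regret is possible (Theorem~\ref{thOld}). Finally, no Borel rule works without some quantitative hypothesis (Theorem~\ref{thBorel}).

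\paragraph{Origin of the methods:}
The transfer from the mixture to its members by linearity is Hutter's. Luo and Schapire \cite{LS14} used a power-law prior on the horizon to obtain horizon-free algorithms in online learning. Writing discounted values as mixtures of average values is classical, see \cite{Hut06}. Non-summable discounts have been studied for known Markov models \cite{Ste23}. Handling a divergent objective by minimizing a convergent sum of non-negative losses goes back to Gale and Brock \cite{Gal67,Bro70}.

\paragraph{Contents:}
Section~\ref{secSetup} defines Bayes policies for non-summable discounts, and Section~\ref{secPareto} proves their Pareto optimality. Section~\ref{secAvg} contains the main theorem. Section~\ref{secFuture} treats future values and actual rewards. Section~\ref{secLimits} proves the converses. Section~\ref{secMDP} applies the results to ergodic Markov decision processes ({\sc mdp}s), and Section~\ref{secConc} concludes.

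%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rational Agents with Unknown Lifespan}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The agent model:}
The sets $\Y$ of actions and $\X$ of perceptions are finite. In cycle $k$ the agent chooses $y_k\in\Y$ and receives $x_k\in\X$, which determines a reward $r_k=r(x_k)\in[0,1]$. The history before cycle $k$ is $h_{<k}=y_1x_1\ldots y_{k-1}x_{k-1}$. An environment $\nu$ is a family of distributions $\nu(x_k|h_{<k}y_k)$, and a policy $\pi$ is a family of distributions $\pi(y_k|h_{<k})$. Deterministic policies are written $p$. We write $\E^\pi_\nu$ for the expectation over histories and put $S_m:=r_1+\dots+r_m$.

\begin{definition}[Value and regret]
For $k\le m$ let
\[
 V^{\pi\nu}_{km}(h_{<k}):=\E^\pi_\nu[r_k+\dots+r_m\mid h_{<k}],\qquad
 V^{*\nu}_{km}:=\max_\pi V^{\pi\nu}_{km},\qquad
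 R^{\pi\nu}_m:=V^{*\nu}_{1m}-V^{\pi\nu}_{1m}.
\]
Policy $\pi$ is {\em self-optimizing} in $\nu$ if $R^{\pi\nu}_m/m\to0$.
\end{definition}

The maximizing policy may depend on $m$, while $\pi$ may not. If $m$ grows by one, both $V^{\pi\nu}_{km}$ and $V^{*\nu}_{km}$ grow by an amount in $[0,1]$. With $R^{\pi\nu}_0:=0$ we therefore have
\begin{equation}\label{lip}
 R^{\pi\nu}_m\ge0,\qquad |R^{\pi\nu}_m-R^{\pi\nu}_{m-1}|\le1 .
\end{equation}

\paragraph{The mixture distribution $\xi$:}
A class $\M$ comes with a probability measure $w$, the prior, for which all maps $\nu\mapsto\nu(x|hy)$ are measurable. The mixture $\xi$ is the environment that draws $\nu$ from $w$ once and then behaves like $\nu$. Hence $V^{\pi\xi}_{1m}=\int V^{\pi\nu}_{1m}\,dw(\nu)$. The optimal value $V^{*\nu}_{1m}$ is a maximum of finitely many measurable functions of $\nu$, so we may define
\[
 \bar R^\pi_m:=\int R^{\pi\nu}_m\,dw(\nu).
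\]
``Almost all $\mu$'' refers to $w$, and $w_\mu:=w(\{\mu\})$. In the setting of \cite{Hut02}, $\M$ is countable and all weights are positive, so ``almost all'' means ``all''.

\paragraph{Non-summable discounts:}
A {\em discount} is a positive non-increasing sequence $\gamma_k\to0$. It gives lifespan $m$ the weight $a_m:=\gamma_m-\gamma_{m+1}\ge0$. The discounted reward sum may be infinite, so we first admit only lifespans up to $n$.

\begin{definition}[Bayes policy]\label{defBayes}
Let
\[
 U_n(\pi):=\sum_{m=1}^n a_mV^{\pi\xi}_{1m}=\E^\pi_\xi\sum_{k=1}^n(\gamma_k-\gamma_{n+1})r_k .
\]
A {\em $\gamma$-Bayes policy} is a pointwise limit, along some sequence $n\to\infty$, of deterministic maximizers $p_n$ of $U_n$. It is called {\em harmonic} if $\gamma_k=1/k$, in which case $a_m=1/(m(m+1))$.
\end{definition}

Backward induction gives a deterministic $p_n$ that is optimal among all policies. There are countably many histories and finitely many actions, so a diagonal argument gives a limit. Thus $\gamma$-Bayes policies always exist, and their definition involves only $\xi$ and $\gamma$. Our results hold for every way of breaking ties and every limit.

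If $\gamma$ is summable, $U_n(\pi)$ differs from $\E^\pi_\xi\sum_k\gamma_kr_k$ by at most $n\gamma_{n+1}+\sum_{k>n}\gamma_k\to0$. A $\gamma$-Bayes policy then maximizes the ordinary discounted value.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Pareto Optimality over Environments and Lifespans}\label{secPareto}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The weighted regret
\[
 J(\pi):=\sum_{m=1}^\infty a_m\bar R^\pi_m=\int\sum_{m=1}^\infty a_mR^{\pi\nu}_m\,dw(\nu)\;\in[0,\infty]
\]
can be finite even when the discounted value is infinite.

\begin{theorem}[Minimal weighted regret and Pareto optimality]\label{thJ}
Let $p$ be a $\gamma$-Bayes policy.
\begin{itemize}
\item[(i)] $J(p)\le J(\pi)$ for every policy $\pi$.
\item[(ii)] Suppose $J(p)<\infty$ and all $a_m>0$. If $V^{\pi\nu}_{1m}\ge V^{p\nu}_{1m}$ for all $m$ and almost all $\nu$, then equality holds for all $m$ and almost all $\nu$.
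\end{itemize}
\end{theorem}

\begin{pf}
$(i)$ Let $J_n$ be the $n$-th partial sum of $J$. By linearity, $J_n(\pi)+U_n(\pi)$ does not depend on $\pi$. So $p_n$ minimizes $J_n$. Fix $N$, and take $n\ge N$ such that $p_n$ and $p$ agree on the finitely many histories of fewer than $N$ cycles. Since regrets are non-negative,
\[
 J_N(p)=J_N(p_n)\le J_n(p_n)\le J_n(\pi)\le J(\pi).
\]
Now let $N\to\infty$.

$(ii)$ Strict inequality for some $m$ on a set of positive measure would give $J(\pi)<J(p)$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Single Self-optimizing Policy w.r.t.\ Average Value}\label{secAvg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{thJ} bounds a sum over lifespans, whereas we need a bound at each lifespan. Bounding one term by the whole sum would give only $o(m^2)$ in the harmonic case. But by (\ref{lip}), a single policy with large regret at one lifespan has large regret at many neighbouring ones.

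\begin{lemma}[From sums to single terms]\label{lemZ}
Let $g\ge1$ be non-decreasing. Let $z_0=0$, $z_m\ge0$ and $|z_m-z_{m-1}|\le1$. Put
\[
 \Sigma:=\sum_{j\ge1}\frac{z_j}{g(j)^2},\qquad
 N_\eps:=\sum_{j\ge1}\frac{{\bf 1}\{z_j\ge\eps g(j)\}}{g(j)}\le\frac\Sigma\eps .
\]
\begin{itemize}
\item[(i)] $z_m\le g(m)\sqrt{2\Sigma}$ for all $m$.
\item[(ii)] If $N_\eps<\infty$ for all rational $\eps>0$, then $z_m=o(g(m))$.
\end{itemize}
\end{lemma}

\begin{pf}
Note that $z_m\le m$.

$(i)$ For integers $0\le i<z_m$ we have $z_{m-i}\ge z_m-i$ and $g(m-i)\le g(m)$. Hence
\[
 g(m)^2\,\Sigma\ge\sum_{0\le i<z_m}(z_m-i)\ge z_m^2/2 .
\]

$(ii)$ Suppose $z_m\ge2\eps g(m)$. The interval $[m-\eps g(m),m]$ lies in $[m/2,m]$ and contains at least $\eps g(m)$ integers $j$. Each of them has $z_j\ge\eps g(m)\ge\eps g(j)$ and contributes at least $1/g(m)$ to $N_\eps$. So the terms of $N_\eps$ with $j\ge m/2$ add up to at least $\eps$. As the series converges, this happens for only finitely many $m$.
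\end{pf}

\begin{theorem}[Horizon-free self-optimizing Bayes policy]\label{thMain}
Let $\M$ be any class with any prior $w$, and let $\tilde\pi$ be any policy.
\begin{itemize}
\item[(i)] If $\sum_m\bar R^{\tilde\pi}_m/m^2<\infty$, then every harmonic Bayes policy $p$ satisfies
\[
 \tfrac1mV^{*\mu}_{1m}-\tfrac1mV^{p\mu}_{1m}\to0\qquad\mbox{for almost all }\mu\in\M.
\]
\item[(ii)] More generally, let $g\ge1$ be non-decreasing, and suppose that
\[
 \gamma_k:=\sum_{m\ge k}\frac1{g(m)^2}<\infty\qquad\mbox{and}\qquad C:=\sum_m\frac{\bar R^{\tilde\pi}_m}{g(m)^2}<\infty .
\]
Then every $\gamma$-Bayes policy $p$ has $R^{p\mu}_m=o(g(m))$ for almost all $\mu$. If $w_\mu>0$, then also
\[
 R^{p\mu}_m\le g(m)\sqrt{2C/w_\mu}\qquad\mbox{for all }m.
\]
\end{itemize}
\end{theorem}

The policy in $(i)$ is not told $\tilde\pi$, the regret of $\tilde\pi$, or a lifespan. The hypothesis concerns only the histories that $\tilde\pi$ itself produces. It holds for every prior if $R^{\tilde\pi\nu}_m\le\Delta(m)$ for all $\nu$ and $\sum_m\Delta(m)/m^2<\infty$. If $\Delta(m)=O(m^\alpha)$ with $0\le\alpha<1$, part $(ii)$ gives regret $o(m^{(1+\alpha)/2}\log m)$. Theorem~\ref{thRates} shows that this exponent is optimal.

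\begin{pf}
$(ii)$ Here $a_m=g(m)^{-2}$, so Theorem~\ref{thJ} gives
\begin{equation}\label{sumbound}
 \int\sum_m\frac{R^{p\mu}_m}{g(m)^2}\,dw(\mu)\le C .
\end{equation}
The inner sum is therefore finite for almost all $\mu$, and is at most $C/w_\mu$ if $w_\mu>0$. By (\ref{lip}), Lemma~\ref{lemZ} applies to $z_m=R^{p\mu}_m$ and gives both claims.

$(i)$ Take $g(m)=\sqrt{m(m+1)}$, for which $\gamma_k=1/k$.
\end{pf}

Under the hypothesis of $(i)$, the policy $p$ is also optimal for the divergent sum $\sum_kr_k/k$ in the catching-up sense of \cite{Gal67}. Indeed, for every $\pi$,
\[
 \E^p_\xi\sum_{k\le n}\frac{r_k}k-\E^\pi_\xi\sum_{k\le n}\frac{r_k}k
 =J_n(\pi)-J_n(p)+\frac{\bar R^\pi_n-\bar R^p_n}{n+1}.
\]
Bounded convergence gives $\bar R^p_n=o(n)$, so the lower limit of the right side is at least $J(\pi)-J(p)\ge0$.

For countable classes we obtain a condition that is necessary and sufficient and needs no uniformity in $\nu$.

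\begin{corollary}[Countable classes]
A countable class admits a policy $\pi$ with $\sum_mR^{\pi\nu}_m/m^2<\infty$ for all $\nu$ if and only if, for some prior with positive weights, every harmonic Bayes policy has this property.
\end{corollary}

\begin{pf}
Let $C_i$ be the value of the sum in the $i$-th environment. Take weights proportional to $2^{-i}/(1+C_i)$ and apply (\ref{sumbound}). The other direction holds because harmonic Bayes policies exist.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Future Value Functions and Actual Rewards}\label{secFuture}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now derive the conclusion of \cite[Thm.~7]{Hut02} from the same hypothesis. For a summable discount $\beta$ put
\[
 B_k:=\sum_{i\ge k}\beta_i,\qquad
 V^{\pi\mu}_{k\beta}:=\frac1{B_k}\,\E^\pi_\mu\Big[\sum_{i\ge k}\beta_ir_i\Bigm|h_{<k}\Big],\qquad
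 V^{*\mu}_{k\beta}:=\sup_\pi V^{\pi\mu}_{k\beta}.
\]
The discount $\beta$ serves only to judge the agent, who need not know it.

\begin{theorem}[Self-optimizing w.r.t.\ future values]\label{thFuture}
For almost all $\mu$, the following statements hold with probability one when $p$ acts in $\mu$.
\begin{itemize}
\item[(i)] In the situation of Theorem~\ref{thMain}(ii),
\[
 Z_m:=\max_{k\le m}\big[V^{*\mu}_{km}(h_{<k})-V^{p\mu}_{km}(h_{<k})\big]=o(g(m)).
\]
\item[(ii)] In the situation of Theorem~\ref{thMain}(i), $V^{*\mu}_{k\beta}-V^{p\mu}_{k\beta}\to0$ as $k\to\infty$, simultaneously for all summable discounts $\beta$ with $\sup_kk\beta_k/B_k<\infty$.
\end{itemize}
\end{theorem}

Part $(ii)$ covers $\beta_k=k^{-s}$ for all $s>1$, including the example $k^{-2}$ of \cite{Hut02}.

\begin{pf}
$(i)$ Fix $\mu$ for which the inner sum in (\ref{sumbound}) is finite. Let $G_{km}:=V^{*\mu}_{km}-V^{p\mu}_{km}\ge0$. For $k<m$ the Bellman equations give
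\[
 V^{*\mu}_{km}\ge\E^p_\mu[r_k+V^{*\mu}_{k+1,m}\mid h_{<k}],\qquad
 V^{p\mu}_{km}=\E^p_\mu[r_k+V^{p\mu}_{k+1,m}\mid h_{<k}].
\]
So $(G_{km})_{k\le m}$ is a non-negative supermartingale with $G_{1m}=R^{p\mu}_m$. The maximal inequality yields $\P[Z_m\ge t]\le R^{p\mu}_m/t$.

We have $|G_{k,m+1}-G_{km}|\le1$ for $k\le m$, and $G_{m+1,m+1}\le1$. Hence on every history, $z_m=Z_m$ with $z_0=0$ satisfies the hypotheses of Lemma~\ref{lemZ}. For this sequence,
\[
 \E^p_\mu N_\eps=\sum_m\frac{\P[Z_m\ge\eps g(m)]}{g(m)}\le\frac1\eps\sum_m\frac{R^{p\mu}_m}{g(m)^2}<\infty .
\]
With probability one, $N_\eps$ is thus finite for all rational $\eps>0$, and Lemma~\ref{lemZ}$(ii)$ applies.

$(ii)$ For every $\pi$ we have $B_kV^{\pi\mu}_{k\beta}=\sum_{m\ge k}(\beta_m-\beta_{m+1})V^{\pi\mu}_{km}$. Also $\sum_{m\ge k}m(\beta_m-\beta_{m+1})=B_k+(k-1)\beta_k$. Therefore
\[
 0\le V^{*\mu}_{k\beta}-V^{p\mu}_{k\beta}\le\frac1{B_k}\sum_{m\ge k}(\beta_m-\beta_{m+1})G_{km}
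 \le\Big(1+\frac{k\beta_k}{B_k}\Big)\sup_{m\ge k}\frac{Z_m}m .
\]
By $(i)$, the last supremum tends to zero on an event of probability one that does not depend on $\beta$.
\end{pf}

\paragraph{Actual rewards:}
Hutter also asked about the actual reward sum. Call $\pi$ {\em pathwise self-optimizing} in $\nu$ if $\limsup_m(V^{*\nu}_{1m}-S_m)/m\le0$ with probability one. For this notion the argument of Theorem~\ref{thJ} needs no rate, provided the agent minimizes a non-linear loss.

A {\em tolerance} is a non-decreasing unbounded function $u$ with values in $\{0,1,2,\dots\}$. With $\max\emptyset:=0$, let
\[
 L_n:=\max\{u(m):m\le n,\ u(m)(V^{*\nu}_{1m}-S_m)>m\}.
\]
A {\em $u$-Bayes policy} is a pointwise limit, along some sequence $n\to\infty$, of deterministic minimizers of $\int\E^\pi_\nu L_n\,dw(\nu)$.

\begin{theorem}[Self-optimizing w.r.t.\ actual rewards]\label{thPath}
Suppose some policy $\tilde\pi$ is pathwise self-optimizing in almost all $\nu$. Then there is a tolerance $u_0$ such that, for every tolerance $u\le u_0$, every $u$-Bayes policy is pathwise self-optimizing in almost all $\mu$.
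\end{theorem}

Unlike the harmonic discount, $u_0$ depends on the class and the prior.

\begin{pf}
Let $\P$ be the joint law of $\nu$ and the history under $\tilde\pi$. Choose $m_1<m_2<\dots$ with
\[
 \P[\exists m\ge m_i:\ V^{*\nu}_{1m}-S_m>m/i]\le2^{-i},
\]
and put $u_0(m):=\#\{i:m_i\le m\}$. If $u\le u_0$ and $u(m)=i\ge1$, then $m\ge m_i$. So $\P[L_n=i]\le2^{-i}$, and the expected loss of $\tilde\pi$ is at most $\sum_ii2^{-i}=2$ for every $n$.

The loss $L_n$ is non-decreasing in $n$ and depends only on $\nu$ and the first $n$ cycles. As in the proof of Theorem~\ref{thJ}, a $u$-Bayes policy $p$ therefore has $\int\E^p_\nu L_N\,dw\le2$ for all $N$. By monotone convergence, $L:=\sup_NL_N$ is almost surely finite under $p$. As soon as $u(m)>L$ we have $V^{*\nu}_{1m}-S_m\le m/u(m)$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of the Conditions}\label{secLimits}
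%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The earlier Bayes policies:}
We first show that Theorem~\ref{thMain} is false for both kinds of policy in \cite{Hut02}.

\begin{theorem}[Summable discounts and fixed lifespans fail]\label{thOld}
\mbox{}
\begin{itemize}
\item[(i)] There is an environment in which some policy has regret at most $1$, but for every non-zero summable sequence $\gamma_k\ge0$, no maximizer of $\E\sum_k\gamma_kr_k$ is self-optimizing.
\item[(ii)] There are an uncountable class and a prior such that some policy has regret at most $\frac12$ throughout the class, but any maximizers $p^\xi_m$ of $V^{\pi\xi}_{1m}$ have $\limsup_mR_m^{p^\xi_m\mu}/m\ge\frac1{16}$ for every $\mu\in\M$.
\end{itemize}
\end{theorem}

In a class with one member, Thompson sampling \cite{LLOH16} and Inq \cite{CCH19} maximize the discounted value. So they too fail in the environment of $(i)$, where a harmonic Bayes policy succeeds.

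\begin{pf}
$(i)$ In cycle $k$, a safe action pays $1$ with probability $1-2^{-k}$ and $0$ otherwise. A risky action pays $1$, but with probability $4^{-k}$ it sets all later rewards to $0$. Always playing safe has regret at most $1$.

Let $\Gamma_k:=\sum_{i\ge k}\gamma_i$. Some $k$ has $\gamma_k>2^{-k}\Gamma_{k+1}$. Otherwise $\Gamma_k\le(1+2^{-k})\Gamma_{k+1}$ for all $k$, which gives $\Gamma_1\le e\Gamma_k\to0$. Playing risky only in this cycle improves on always playing safe by at least $2^{-k}\gamma_k-4^{-k}\Gamma_{k+1}>0$. So every maximizer plays risky with positive probability in some cycle. It then loses all later rewards with positive probability, and its regret is linear.

$(ii)$ The environments are indexed by $\theta=(\theta_1,\theta_2,\dots)$. Under the prior, the $\theta_j$ are independent and uniform on $\{1,\dots,4^j-1\}$. Epoch $j$ consists of cycles $N+1,\dots,4N$, where $N=4^j$. The agent {\em names} $i\in\{1,\dots,N-1\}$ if its first action $1$ of the epoch occurs in cycle $N+i$. It may name nothing. The rewards are as follows, and all others are $0$.
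\begin{itemize}
\item Cycles $2N+1,\dots,2N+N/4$ pay $1$, unless $\theta_j$ was named.
\item Cycles $3N+1,\dots,4N$ pay $\frac12$. But if $i$ was named, cycle $3N+i$ pays $1$ and cycle $3N+i+1$ pays $0$.
\end{itemize}
Never naming anything has regret at most $\frac12$. Now let $m=3N+i$ with $1\le i<N$. Earlier epochs reveal nothing about $\theta_j$, so naming a number costs $N/(4(N-1))\le\frac13$ in expectation. Naming $i$ gains $\frac12$ by cycle $m$, and naming another number gains nothing. Hence $p^\xi_m$ names $i$ on every history that it reaches with positive $\xi$-probability. This includes its history in each environment $\theta$. At $m=3N+\theta_j<4N$ its regret in $\theta$ is therefore at least $N/4-\frac12$.
\end{pf}

\paragraph{The exact rates:}
In the next two proofs, a block of $2\ell$ cycles is {\em prompt} if its rewards are $\ell$ ones followed by $\ell$ zeros. It is {\em late} if the zeros come first. A late block lowers $S_m$ by at most $\ell$ inside the block, by exactly $\ell$ in its $\ell$-th cycle, and not at all afterwards.

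\begin{theorem}[Exact condition on the rates]\label{thRates}
Let $\Delta\ge1$ and $g\ge1$ be non-decreasing, with $g(m)/m$ non-increasing.
\begin{itemize}
\item[(i)] If $\sum_m\Delta(m)/g(m)^2<\infty$, there is a discount $\gamma$ with the following property. For every class and prior admitting a policy with $\bar R_m\le\Delta(m)$ for all $m$, every $\gamma$-Bayes policy has regret $o(g(m))$ in almost all $\mu$.
\item[(ii)] If $\sum_m\Delta(m)/g(m)^2=\infty$, there is an environment $\mu$ with two actions and rewards in $\{0,1\}$ with the following property. Some deterministic policy has regret at most $\Delta(m)$ for all $m$. But for $\M=\{\mu\}$ and every discount $\gamma$, every $\gamma$-Bayes policy $p$ has $\limsup_mR^{p\mu}_m/g(m)>0$.
\end{itemize}
\end{theorem}

With $g(m)=m$, this says that the harmonic discount handles every rate $\Delta$ that any discount handles. For instance, order $m/\log^2m$ suffices and order $m/\log m$ does not. The environment in $(ii)$ is fixed first, so adapting the discount to the class does not help. The proof uses that Bayes policies are deterministic, as they are in \cite{Hut02}.

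\begin{pf}
Part $(i)$ is Theorem~\ref{thMain}$(ii)$, since $\Delta\ge1$ makes $\sum_mg(m)^{-2}$ finite. We prove $(ii)$.

{\em Blocks.} Put $t_1:=1$, $\ell_i:=\lceil g(t_i)\rceil$ and $t_{i+1}:=t_i+2\ell_i$. Block $i$ is $[t_i,t_{i+1})$. Let $K:=1+4g(1)$. From $\ell_i\le2g(t_i)\le2g(1)t_i$ we get $t_{i+1}\le Kt_i$, and so $g(t_{i+1})\le Kg(t_i)$. Therefore
\[
 \sum_{t_i\le m<t_{i+1}}\frac{\Delta(m)}{g(m)^2}\le\frac{4\Delta(t_{i+1})}{g(t_i)}\le8K\,\frac{\Delta(t_{i+1})}{\ell_{i+1}},
\]
and $\sum_i\Delta(t_i)/\ell_i=\infty$. So we can group the blocks into consecutive finite epochs, where epoch $j$ consists of an opening block followed by a set $I_j$ of at least two blocks with $\sum_{i\in I_j}\Delta(t_i)/(2\ell_i)\ge1$. Choose probabilities $q_i\le\Delta(t_i)/(2\ell_i)$ with $\sum_{i\in I_j}q_i=1$.

{\em The environment.} In epoch $j$, exactly one block of $I_j$ is late and all other blocks are prompt. The first action of the epoch selects one of two modes.
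\begin{itemize}
\item {\em Manual mode.} The late block is the first block of $I_j$ in whose first cycle the agent plays $1$. If there is none, it is the last block of $I_j$.
\item {\em Lottery mode.} The environment makes block $i$ late with probability $q_i$. As a fee, it independently replaces the first reward of the epoch by $0$ with probability $2^{-j-1}$.
\end{itemize}
Nothing carries over from one epoch to the next.

No history collects more reward in $m$ cycles than the sequence in which all blocks are prompt. Manual mode attains this amount by choosing late blocks that do not contain $m$. So this amount is $V^{*\mu}_{1m}$.

{\em A good policy.} Always choose the lottery. If $m$ lies in block $i$, and $q_i:=0$ for opening blocks, the regret is at most
\[
 \sum_{j\ge1}2^{-j-1}+q_i\ell_i\le\tfrac12+\tfrac12\Delta(t_i)\le\Delta(m).
\]

{\em Bayes policies.} Fix $j$. Let $n$ be so large that $\gamma_k>\gamma_{n+1}$ for all cycles $k$ of the first $j$ epochs. The objective $U_n$ is a sum of contributions of the epochs, and these can be maximized separately. In each of the first $j$ epochs, the contribution of the lottery is the $q$-average of the contributions of the manual choices, minus a positive fee. So $p_n$ uses manual mode in all these epochs.

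It follows that the limit $p$ always uses manual mode. Its history is then deterministic, and in every epoch some block $i$ is late with certainty. At $m=t_i+\ell_i-1$ its regret is $\ell_i\ge g(t_i)\ge g(m)/K$.
\end{pf}

\paragraph{The exact discounts:}
Call a non-decreasing $\Delta\ge0$ {\em admissible} if $\sum_m\Delta(m)/m^2<\infty$. Call a discount $\gamma$ {\em universal} if the following holds for every class and prior: whenever some policy has $\bar R_m\le\Delta(m)$ with $\Delta$ admissible, every $\gamma$-Bayes policy is self-optimizing in almost all $\mu$.

\begin{theorem}[Characterization of universal discounts]\label{thDisc}
A discount $\gamma$ is universal if and only if
\[
 \mbox{\rm(A)}\ \ \sup_kk\gamma_k<\infty\qquad\mbox{and}\qquad
 \mbox{\rm(B)}\ \ \liminf_{k\to\infty}k(\gamma_k-\gamma_{\lceil\lambda k\rceil})>0\ \mbox{ for all }\lambda>1 .
\]
In particular, every universal discount lies between two positive multiples of $1/k$.
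\end{theorem}

So $1/k$ is the only universal power, and a logarithmic factor in either direction destroys universality. The proof shows the two ways of failing. Without (A), the agent can be induced to wait forever. Without (B), it accepts long delays in exchange for one early reward.

\begin{pf}
With $\Delta(0):=0$, exchanging the order of summation gives
\begin{equation}\label{abel}
 \sum_ma_m\Delta(m)=\sum_k\gamma_k[\Delta(k)-\Delta(k-1)]
\end{equation}
for every discount and every non-decreasing $\Delta\ge0$.

{\em Sufficiency.} Apply (\ref{abel}) to $\gamma$ and to $1/k$. If $\gamma_k\le c/k$ and $\Delta$ is admissible, this gives $\sum_ma_m\Delta(m)\le c\sum_m\Delta(m)/(m(m+1))<\infty$. By Theorem~\ref{thJ}, $\sum_ma_mR^{p\mu}_m<\infty$ for almost all $\mu$. Fix such a $\mu$ and $\eps>0$, and let $\lambda:=1+\eps/2$. If $R^{p\mu}_m\ge\eps m$, then (\ref{lip}) gives $R^{p\mu}_j\ge\eps m/2$ for $m\le j\le\lambda m$. Hence
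\[
 \sum_{j\ge m}a_jR^{p\mu}_j\ge\tfrac\eps2\,m(\gamma_m-\gamma_{\lceil\lambda m\rceil}).
\]
The left side tends to zero. By (B), this can happen for only finitely many $m$.

{\em Necessity of (A).} Suppose $k\gamma_k$ is unbounded. For $j\ge1$ choose $k_j\ge2^j$ with $k_{j+1}\ge2k_j$ and $k_j\gamma_{k_j}\ge2^j$. Let $F_j$ consist of the $\lfloor2^{-j}k_j\rfloor$ consecutive integers ending at $k_j$. These sets lie in the disjoint intervals $(k_j/2,k_j]$. They satisfy $\sum_{k\in F_j}1/k\le2^{1-j}$ and $\sum_{k\in F_j}\gamma_k\ge\frac12$. So their union $F$ has
\[
 \sum_{k\in F}1/k<\infty,\qquad\sum_{k\in F}\gamma_k=\infty .
\]
By (\ref{abel}), $\Delta(m):=|F\cap[1,m]|$ is admissible. In particular $\Delta(m)=o(m)$.

Let $\M$ consist of one environment. It pays $0$ before the first cycle $t$ in which the agent plays $1$. In cycle $k\ge t$ it pays $1$ if $k\notin F$. If $k\in F$, it pays $1$ with probability $1-1/t$ and $0$ otherwise. Starting at $t=1$ has regret at most $\Delta(m)$. The value of a deterministic policy depends only on its starting time, and for fixed $t$,
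\[
 U_n(t+1)-U_n(t)\ge-\gamma_1+\frac1{t(t+1)}\sum_{k\in F,\ t<k\le n}(\gamma_k-\gamma_{n+1}).
\]
The right side tends to infinity with $n$, by monotone convergence. So the starting time of $p_n$ tends to infinity, and every $\gamma$-Bayes policy waits forever. Its regret is at least $m-\Delta(m)$.

{\em Necessity of (B).} Suppose (B) fails for some $\lambda>1$. Choose $k_j\ge2$ with $k_{j+1}\ge\lambda k_j$ and $\ell_j:=\lfloor(\lambda-1)k_j/2\rfloor\ge1$ such that
\[
 \sum_j\ell_j(\gamma_{k_j}-\gamma_{\lceil\lambda k_j\rceil})<\gamma_1/2 .
\]
Again $\M$ has one member. If the first action is $0$, then $r_1=0$ and all blocks $[k_j,k_j+2\ell_j)$ are prompt. If it is $1$, then $r_1=1$ and all these blocks are late. All other rewards are $0$. Action $0$ has regret at most $1$. But $U_n$ favours action $1$ by at least $\gamma_1-\gamma_{n+1}-\gamma_1/2$, which is positive for large $n$. So every $\gamma$-Bayes policy plays $1$. At $m=k_j+\ell_j-1$ its regret is at least $\ell_j-1$, which is not $o(m)$.
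\end{pf}

\paragraph{Arbitrary rules:}
One might hope that some other method needs no rate, or needs no average over the prior. Environments and policies are points of countable products of simplices, so we can ask this for all Borel maps between these spaces. Harmonic Bayes policies can be selected by such a map: take the lexicographically first maximizers $p_n$ and their lexicographically first limit point.

\begin{theorem}[No Borel rule works without a quantitative hypothesis]\label{thBorel}
\mbox{}
\begin{itemize}
\item[(i)] No Borel map from environments to policies returns a self-optimizing policy for every environment that has one.
\item[(ii)] No Borel map from sequences $(\nu_1,\nu_2,\dots)$ to policies returns a policy that is self-optimizing in all $\nu_d$ whenever some policy $\pi$ has $\sup_mR^{\pi\nu_d}_m<\infty$ for each $d$.
\end{itemize}
\end{theorem}

\begin{pf}
We use the fact that the set of trees on the natural numbers that have an infinite branch is not Borel \cite[Thm.~27.1]{Kec95}. It is contained in the Borel set $\cal T$ of trees with nodes of every length.

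Read a binary action sequence $0^{n_1}10^{n_2}1\ldots$ as spelling the numbers $n_1,n_2,\dots$. For $T\in\cal T$ and $d\ge1$, define $\nu_{T,d}$ as follows. Its only perception is the reward. It pays $0$ until $d$ numbers have been spelled. From then on it always pays $1$ if $(n_1,\dots,n_d)\in T$, and always pays $0$ otherwise. Let $\xi_T$ be the mixture of the $\nu_{T,d}$ with weights $2^{-d}$, paying $0$ after impossible histories. All these environments are Borel functions of $T$.

Since $T$ has nodes of every length, the optimal average value tends to $1$ in each $\nu_{T,d}$ and in $\xi_T$. So a policy is self-optimizing in $\xi_T$ if and only if it is self-optimizing in all $\nu_{T,d}$.

If $T$ has an infinite branch, spelling it gives bounded regret in each $\nu_{T,d}$. Conversely, let $\pi$ be self-optimizing in all $\nu_{T,d}$. Let $\P$ be the law of its actions when it is fed only zeros. Let $A_d$ be the event that these actions spell at least $d$ numbers and that the first $d$ form a node of $T$. The average value of $\pi$ in $\nu_{T,d}$ tends to $\P[A_d]$, so $\P[A_d]=1$ for all $d$. Hence $\bigcap_dA_d$ is non-empty, and $T$ has an infinite branch.

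Now let $\pi_T$ be the output of a map as in $(i)$ on $\xi_T$, or of a map as in $(ii)$ on $(\nu_{T,d})_d$. Each $R^{\pi\nu}_m$ is continuous in $(\pi,\nu)$, so the set of $T\in\cal T$ for which $\pi_T$ is self-optimizing in $\xi_T$ is Borel. By the above, it is the set of trees with an infinite branch. This is a contradiction.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Markov Decision Processes}\label{secMDP}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In an {\sc mdp}, the law of $x_k$ is a fixed function of $x_{k-1}$ and $y_k$. We fix an initial state $x_0$ and assume $|\X|\ge2$. Following \cite{Hut02}, an {\sc mdp} is {\em ergodic} if some policy almost surely visits all states infinitely often. Its {\em diameter} $D_\nu$ is then finite. This is the maximum, over pairs of states, of the least expected time needed to move from one to the other. In an ergodic {\sc mdp}, lost reward can be regained only up to a constant, and this removes the loss in the exponent seen in Theorem~\ref{thRates}.

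We use two known facts, in which the reward of a cycle is taken to be $r$ of the state at its start. This convention changes reward sums by at most $1$.
\begin{itemize}
\item There are an optimal gain $\rho_\nu$ and a function $b$ with $\max b-\min b\le D_\nu$ such that
\[
 \varphi(x,y):=\rho_\nu+b(x)-r(x)-\sum_{x'}\nu(x'|x,y)b(x')
\]
satisfies $\min_y\varphi(x,y)=0$ for all $x$ \cite{Put94,BT09}.
\item For every initial state and $T>1$, the algorithm {\sc ucrl2} with parameter $\delta$ collects at least $T\rho_\nu-34D_\nu|\X|\sqrt{|\Y|T\log(T/\delta)}$ in $T$ cycles, with probability at least $1-\delta$ \cite[Thm.~2]{JOA10}. It needs neither $T$ nor $D_\nu$.
\end{itemize}

\begin{corollary}[One Bayes policy for ergodic {\sc mdp}s]\label{coMDP}
Let $w$ be a prior on the ergodic {\sc mdp}s with states $\X$ and actions $\Y$.
\begin{itemize}
\item[(i)] If $\int\log D_\nu\,dw<\infty$, then every harmonic Bayes policy has, for almost all $\mu$, $S_m/m\to\rho_\mu$ with probability one.
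\item[(ii)] If $\int D_\nu\,dw<\infty$ and $\gamma_k=1/(\sqrt k\log^2(k+1))$, then every $\gamma$-Bayes policy $p$ has, for almost all $\mu$,
\[
 R^{p\mu}_m=o(\sqrt m\log^2m),\quad\mbox{and}\quad S_m=m\rho_\mu+o(\sqrt m\log^2m)\ \mbox{ with probability one.}
\]
\end{itemize}
\end{corollary}

The corresponding bound in \cite[Cor.~1]{Hut02} is $O(m^{2/3})$, for finite classes and a known lifespan. The better exponent comes from {\sc ucrl2}. What Theorem~\ref{thJ} adds is that one Bayes policy inherits it.

\begin{pf}
Let $\Phi_m:=\sum_{k\le m}\varphi(x_{k-1},y_k)$, which is non-negative and non-decreasing. Let $W_m:=\sum_{k\le m}(b(x_k)-\E_\nu[b(x_k)|h_{<k}y_k])$, a martingale with increments bounded by $D_\nu$. Telescoping gives
\begin{equation}\label{mdp}
 |m\rho_\nu-S_m-\Phi_m+W_m|\le D_\nu+1 .
\end{equation}
Some policy has $\Phi_m\equiv0$. Taking expectations thus yields $|V^{*\nu}_{1m}-m\rho_\nu|\le D_\nu+1$ and $|R^{\pi\nu}_m-\E^\pi_\nu\Phi_m|\le2D_\nu+2$ for every $\pi$.

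Let $\tilde\pi$ restart {\sc ucrl2} in phases of length $2^j$ with $\delta=2^{-j}$. Summing over the phases gives $R^{\tilde\pi\nu}_m\le cD_\nu f(m)$, where $f(m):=\sqrt{m\log(m+1)}$ and $c$ depends only on $|\X|$ and $|\Y|$.

In case $(i)$, use the bound $R^{\tilde\pi\nu}_m\le m$ for $m\le D_\nu^4$, and $f(m)=O(m^{3/4})$ for larger $m$. This gives $\sum_mR^{\tilde\pi\nu}_m/m^2=O(1+\log D_\nu)$. In case $(ii)$, (\ref{abel}) bounds $\sum_ma_mf(m)$ by a constant times $\sum_k1/(k\log^{3/2}(k+1))<\infty$. In both cases $J(\tilde\pi)<\infty$.

By Theorem~\ref{thJ} and $\sum_ma_m<\infty$, it follows that $\E^p_\mu\sum_ma_m\Phi_m<\infty$ for almost all $\mu$. Since $\Phi_m$ is non-decreasing, $\gamma_m\Phi_m\le\sum_{j\ge m}a_j\Phi_j$. This tends to zero in mean and with probability one. Azuma's inequality and the Borel--Cantelli lemma give $W_m=O(\sqrt{m\log m})$ with probability one. Both claims now follow from (\ref{mdp}).
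\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary:}
If some policy satisfies (\ref{dini}), then one deterministic Bayes policy with discount $1/k$ is self-optimizing for the average value and for future values. No discount works for a slower admissible rate, and every discount that works for all admissible rates is of order $1/k$. So the demand to be self-optimizing determines the order of the discount, which was a free parameter in \cite{Hut02}.

\paragraph{Continuous classes $\M$:}
Our results need only measurability of the class. For example, Corollary~\ref{coMDP}$(ii)$ covers independent uniform priors on the transition vectors if $|\Y|\ge2$. Indeed $D_\nu\le\sum_{x,x'}1/\max_y\nu(x'|x,y)$, and each maximum is at most $t$ with probability $O(t^2)$. For a continuous prior, our theorems allow an exceptional null set of environments.

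\paragraph{Outlook:}
It would be useful to have general conditions under which this null set is empty, as it is for the patient agents of \cite{FH26}. Definition~\ref{defBayes} gives no bound on how large $n$ must be before $p_n$ makes the decisions of a limit policy. We have not shown that harmonic Bayes policies are computable, and such bounds for structured classes would be a first step.

\begin{thebibliography}{LLOH16}\small

\bibitem[BT09]{BT09} P.~L. Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In {\em Proc.\ UAI}, 2009.

\bibitem[Bro70]{Bro70} W.~A. Brock. On existence of weakly maximal programmes in a multi-sector economy. {\em Review of Economic Studies}, 37, 1970.

\bibitem[CCH19]{CCH19} M.~K. Cohen, E.~Catt, and M.~Hutter. A strongly asymptotically optimal agent in general environments. In {\em Proc.\ IJCAI}, 2019. arXiv:1903.01021.

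\bibitem[FH26]{FH26} D.~Fudenberg and K.~He. Patient learning in endogenous environments. arXiv:2611.37896, 2026.

\bibitem[Gal67]{Gal67} D.~Gale. On optimal development in a multi-sector economy. {\em Review of Economic Studies}, 34, 1967.

\bibitem[Hut02]{Hut02} M.~Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. In {\em Proc.\ COLT}, 2002. arXiv:cs/0204040.

\bibitem[Hut06]{Hut06} M.~Hutter. General discounting versus average reward. In {\em Proc.\ ALT}, 2006. arXiv:cs/0605040.

\bibitem[JOA10]{JOA10} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. {\em Journal of Machine Learning Research}, 11, 2010.

\bibitem[Kec95]{Kec95} A.~S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[LH11]{LH11} T.~Lattimore and M.~Hutter. Asymptotically optimal agents. In {\em Proc.\ ALT}, 2011. arXiv:1107.5537.

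\bibitem[LH15]{LH15} J.~Leike and M.~Hutter. Bad universal priors and notions of optimality. In {\em Proc.\ COLT}, 2015.

\bibitem[LLOH16]{LLOH16} J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is asymptotically optimal in general environments. In {\em Proc.\ UAI}, 2016. arXiv:1602.07905.

\bibitem[LS14]{LS14} H.~Luo and R.~E. Schapire. Towards minimax online learning with unknown time horizon. In {\em Proc.\ ICML}, 2014. arXiv:1307.8187.

\bibitem[Ors13]{Ors13} L.~Orseau. Asymptotic non-learnability of universal agents with computable horizon functions. {\em Theoretical Computer Science}, 473, 2013.

\bibitem[Put94]{Put94} M.~L. Puterman. {\em Markov Decision Processes}. Wiley, 1994.

\bibitem[RH08]{RH08} D.~Ryabko and M.~Hutter. On the possibility of learning in reactive environments with arbitrary dependence. {\em Theoretical Computer Science}, 405, 2008. arXiv:0810.5636.

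\bibitem[Ste23]{Ste23} {\L}.~Stettner. Long run stochastic control problems with general discounting. arXiv:2306.14224, 2023.

\end{thebibliography}

\end{document}
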